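# A Short Proof of Neural Network Identifiability for tanh-Type Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which feed-forward neural networks realize a given function? For a class of nonlinearities containing $\tanh$, Vlačić and Bölcskei showed that any two regular networks with the same map are related by affine symmetries of the nonlinearity, whatever their depth and connectivity. We give a short, self-contained proof of this theorem in full generality. After restricting the network to one fixed rational curve, we show by a single induction that every nontrivial linear combination of its neurons has a pole. An exchange argument from linear algebra then yields identifiability. The analysis uses only elementary facts about meromorphic functions. The equidistribution theorems, Carlson's theorem, Baire category argument, and iterated cluster sets of the original proof are not needed.

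## I. Introduction

### A. Background and previous work

A network is identifiable if its input-output map determines its architecture, weights, and biases up to specified symmetries. Sussmann [1] established this for $\tanh$ networks with one hidden layer. Albertini, Sontag, and Maillot [2] derived the one-layer result for other nonlinearities from a linear independence property. Fefferman [3] treated deep, fully connected $\tanh$ networks with generic parameters by studying the complex singularities of their maps, and he asked for minimal hypotheses. Vlačić and Bölcskei obtained such hypotheses for specially constructed nonlinearities in [4], and then for a class $\Sigma_{a,b}$ containing $\tanh$ in [5]. The latter result, [5, Thm. 5], is our subject.

In later work, Zhang [6] studies linear independence of neurons for generic analytic nonlinearities and for three-layer sigmoid and $\tanh$ networks. Bioli et al. [7] include an elementary treatment of shallow $\tanh$ networks. Grohs and Trödler [8] use a "private-poles lemma" to show that the parametrization of regular layered $\tanh$ networks has full rank, and they take identifiability from [5]. We know of no proof of the full theorem other than the original.

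### B. Affine symmetries as a source of nonuniqueness

The identity $\tanh(t)+\tanh(-t)=0$ lets one reverse the signs of a neuron's bias and of its incoming and outgoing weights without changing the map of the network. The general form of such an identity is as follows. This definition and the next three are those of [5], in condensed notation.

**Definition 1** (Affine symmetry). A *nonlinearity* is a continuous, non-affine function $\rho:\mathbb R\to\mathbb R$. An *affine symmetry* of $\rho$ is an identity
$$\sum_{s\in I}\alpha_s\,\rho(\beta_st+\gamma_s)=\zeta,\qquad t\in\mathbb R,$$
with $I$ finite and nonempty, real parameters, and all $\alpha_s\ne0$. It must be minimal: for every $I'\subsetneq I$, the functions $1$ and $\rho(\beta_s\cdot+\gamma_s)$, $s\in I'$, are linearly independent.

### C. Formalizing the question

Fix a nonempty finite set $V_{\rm in}$ of inputs and a set $O$ of $D\geq1$ output indices.

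**Definition 2** (Network). A *network* $\mathcal N$ is a finite directed acyclic graph on $V=V_{\rm in}\sqcup H$, whose parentless nodes are exactly the inputs, together with real biases $\theta_w$ and weights $\omega_{wv}$, for $w\in H\sqcup O$ and $v\in V$. For a *hidden* node $w\in H$, we require $\omega_{wv}\neq0$ exactly when $v$ is a parent of $w$. For $w\in O$, we require $\omega_{wv}=0$ when $v$ is an input.

The map $\langle v\rangle:\mathbb R^{V_{\rm in}}\to\mathbb R$ of an input is its coordinate function. The maps of the hidden nodes and of the network are
$$\langle u\rangle=\rho\Big(\theta_u+\sum_v\omega_{uv}\langle v\rangle\Big),\qquad \langle\mathcal N\rangle=\Big(\theta_w+\sum_v\omega_{wv}\langle v\rangle\Big)_{w\in O}.$$
The *level* of a node is the length of the longest path ending at it. The network is *layered* if every edge joins consecutive levels.

The weights and biases indexed by $O$ are the "output scalars" of [5]. We take the output nodes to be the nodes with a nonzero output weight.

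**Definition 3** (Regularity). A nonempty set $U\subset H$ is *aligned* if there are real numbers $\beta_u,\kappa_v$ with $\omega_{uv}=\beta_u\kappa_v$, for all $u\in U$ and $v\in V$. It is a *circuit* if, in addition, $\rho$ has an affine symmetry
$$\sum_{u\in U}\alpha_u\,\rho(\beta_ut+\theta_u)=\zeta.\tag{1}$$
A network is *irreducible* if it has no circuit. It is *non-degenerate* if every $u\in H$ has $\omega_{wu}\ne0$ for some $w\in H\cup O$. It is *regular* if it has both properties.

The nodes of an aligned set have the same parents, so no edge joins two of them. For a circuit, substituting $t=\sum_v\kappa_v\langle v\rangle$ in (1) gives
$$\sum_{u\in U}\alpha_u\langle u\rangle=\zeta.\tag{2}$$
Every linear dependence contains a minimal one. Hence, for an aligned set $U$ in an irreducible network and real $\lambda_u$ not all zero,
$$\sum_{u\in U}\lambda_u\,\rho(\beta_u\cdot+\theta_u)\quad\text{is nonconstant.}\tag{3}$$

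**Definition 4** ($\rho$-modification and $\rho$-isomorphism). Let $\mathcal N$ be irreducible. Let (1) be an affine symmetry indexed by $U=A\sqcup B\sqcup C$, where $A,B\subset H$, the set $C$ consists of new nodes, and $A,C\neq\varnothing$. Suppose there are real numbers $\kappa_v$ and $\nu_w$ with
$$\omega_{uv}=\beta_u\kappa_v\quad(u\in A\cup B,\ v\in V),\qquad \omega_{wu}=\nu_w\alpha_u\quad(u\in A,\ w\in H\cup O).$$
Adjoin each $u\in C$ with bias $\theta_u$, incoming weights $\beta_u\kappa_v$, and outgoing weights zero. Then make the replacements
$$\omega_{wu}\mapsto\omega_{wu}-\nu_w\alpha_u\quad(u\in U),\qquad\theta_w\mapsto\theta_w+\nu_w\zeta,\tag{4}$$
and delete the nodes of $A$, whose outgoing weights are now zero. The result is a *$\rho$-modification* of $\mathcal N$.

Two regular networks are *$\rho$-isomorphic* if a finite sequence of $\rho$-modifications leads from one to the other through regular networks.

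## II. The identifiability theorems and the idea of the proof

### A. The null-net theorem

The first result holds for every nonlinearity. The equivalence of (a) and (b) is [5, Thms. 1 and 2].

**Theorem 1** (Null-net theorem). *Let $\rho$ be a nonlinearity. Within the class of all networks on $V_{\rm in}$, and likewise within the class of layered ones, the following are equivalent.*

- (a) *Regular networks with $D$ outputs and the same map are $\rho$-isomorphic.*
- (b) *No regular network with one output and $H\neq\varnothing$ realizes the zero function.*
- (c) *In every irreducible network, the functions $1$ and $\langle u\rangle$, $u\in H$, are linearly independent.*

### B. The class $\Sigma_{a,b}$

**Definition 5.** For $a,b>0$, let $\Sigma_{a,b}$ be the set of functions
$$\sigma(z)=c+\sum_{k\in\mathbb Z}c_k\big[\operatorname{sgn}(k)+\tanh\big(\pi(z-ka)/b\big)\big],\tag{5}$$
where $c,c_k\in\mathbb C$, not all $c_k$ vanish, and $c_k=O(e^{\pi a'|k|/b})$ for some $a'\in(0,a)$.

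The main theorem is the following.

**Theorem 2** ([5, Thm. 5]). *Let $\sigma\in\Sigma_{a,b}$ be a nonlinearity, that is, real on $\mathbb R$. For every $V_{\rm in}$ and $D$, two regular networks have the same map if and only if they are $\sigma$-isomorphic. The same holds within the class of layered networks.*

For $\tanh\in\Sigma_{1,\pi}$, this says that a regular network is determined by its map up to sign changes and the names of its hidden nodes (see Section IV-C).

### C. What is simplified

We verify condition (c) of Theorem 1 by finding a pole in every nontrivial combination of neurons. The proof differs from that of [5] in five places.

1. We feed the functions $1/(t+1),1/(t+2),\dots$ to the inputs. The inputs then have poles of their own, so the induction starts at level zero in any dimension. This replaces input anchoring and its Baire category argument.
2. The induction carries only the existence of one pole in an explicit domain. This replaces the analysis of natural domains, essential singularities, and clustering depth.
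3. Differences of poles of $\sigma$ lie in a lattice, and a convergent sequence in a lattice is eventually constant. This observation alone limits cancellation between neurons, and it replaces the equidistribution arguments.
4. For sums $\sum_s\alpha_s\sigma(\beta_s\cdot+\gamma_s)$, we differentiate and collect equal terms. This replaces growth estimates and Carlson's theorem.
5. In Theorem 1, condition (c) itself shows that the modified network is irreducible. This replaces a case analysis of its weights.

Several ideas are inherited. That the poles of one layer accumulate at those of the previous layer is Fefferman's insight [3]. Merging two networks and arguing by linear independence appears in [4]. From [5] we take the choice of the largest slope in Lemma 3, the principle that persistent cancellation forces an affine relation between the arguments of neurons, and the choice of a modification with as few new nodes as possible.

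### D. Organization of the paper

Section III proves Theorem 1, and Section IV proves Theorem 2. Section V, which neither of them uses, recovers the two remaining theorems of [5]. Two routine lemmas are proved in the Appendix.

## III. Exchanging nodes and the proof of Theorem 1

### A. The exchange step

Call two networks $\mathcal N,\mathcal M$ *compatible* if each hidden node they share has the same parents, incoming weights, and bias in both. Their union $\mathcal N\cup\mathcal M$, with outputs set to zero, is then a network in which every node keeps its ancestors, level, and map. It is layered if both networks are.

**Proposition 1.** *Assume (c), and let $\mathcal N,\mathcal M$ be compatible regular networks in the class under consideration. If $\mathcal N\cup\mathcal M$ has a circuit, then $\mathcal N$ has a regular $\rho$-modification $\mathcal N'$ that is compatible with $\mathcal M$ and satisfies $|H_{\mathcal N'}\setminus H_{\mathcal M}|<|H_{\mathcal N}\setminus H_{\mathcal M}|$.*

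We use the following basic properties of modification, which are checked in the Appendix.

**Lemma 1.** *A $\rho$-modification is a network with the same map as the original, and it is layered if the original is. Every surviving node keeps its map and its level.*

*Proof of Proposition 1.* Choose a circuit $U$ of the union, with symmetry (1), for which $C=U\setminus H_{\mathcal N}$ has the least cardinality. Since $\mathcal N$ is irreducible, $C\ne\varnothing$. Since $\mathcal M$ is irreducible, some $u^*\in U$ lies in $H_{\mathcal N}\setminus H_{\mathcal M}$. In particular, the common parents of $U$ belong to $\mathcal N$. Using the weights of $\mathcal N$, put
$$\nu_w=\omega_{wu^*}/\alpha_{u^*},\qquad A=\{u\in U\setminus C:\ \omega_{wu}=\nu_w\alpha_u\text{ for all }w\in H_{\mathcal N}\cup O\},$$
and $B=U\setminus(A\cup C)$. Then $u^*\in A$, and these data define a $\rho$-modification $\mathcal N'$. It removes $u^*$ and adds only nodes of $\mathcal M$, which gives the stated inequality.

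*Compatibility.* The nodes of $C$ enter with their incoming weights and biases from $\mathcal M$. A node $w\in H_{\mathcal N}\cap H_{\mathcal M}$ has all its parents in $\mathcal M$, so $\nu_w=0$ and (4) does not affect its incoming weights or bias.

*Non-degeneracy.* Some $\nu_w$ is nonzero because $\mathcal N$ is non-degenerate, so each node of $C$ acquires a nonzero outgoing weight. Each node of $B$ has one by the definition of $A$. These weights survive the deletion of $A$, as there are no edges within $U$. A node outside $U$ can lose only edges into $A$, and in that case it gains edges into $C$.

*Irreducibility.* Fix $u_0\in C$. The part of the union on $V_{\mathcal N}\cup(C\setminus\{u_0\})$ is a network, and it is irreducible by the minimality of $|C|$. By (c), its hidden maps and $1$ are linearly independent. Thus (2) is, up to a factor, the only linear relation among $1$ and the maps of $H_{\mathcal N}\cup C$. This relation involves $u^*$, which is absent from $\mathcal N'$. By Lemma 1, the hidden maps of $\mathcal N'$ and $1$ are therefore linearly independent, so $\mathcal N'$ has no circuit. ∎

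### B. Proof of Theorem 1

(a)⇒(b). Take a network violating (b) and pad it with $D-1$ zero outputs. It has the same map as the zero network without hidden nodes. The two are not $\rho$-isomorphic, since every modification has a hidden node.

(b)⇒(c). Take a nontrivial linear relation in an irreducible network and use it as the single output. Keep only the inputs, the hidden nodes occurring in the relation, and their ancestors. The resulting network is regular and violates (b).

(c)⇒(a). Let $\mathcal N,\mathcal M$ be regular with the same map. Modification by the symmetry $\rho(t+\theta_u)-\rho(t+\theta_u)=0$ renames the node $u$. We may therefore assume that the networks share no hidden nodes, and so are compatible. After finitely many applications of Proposition 1, their union is irreducible.

By (c), the two networks now have the same output biases and the same output weights, extended by zero to the union. By non-degeneracy, the hidden nodes of each are exactly the nodes with a nonzero output weight and their hidden ancestors. Compatibility gives $\mathcal N=\mathcal M$.

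All these constructions preserve layeredness, so the proof applies to both classes. ∎

## IV. Pole propagation and the proof of Theorem 2

### A. The main proposition

Let $\sigma\in\Sigma_{a,b}$. The following facts are checked in the Appendix.

**Lemma 2.** *On each compact set, the series (5) and its termwise derivative converge absolutely and uniformly once finitely many terms are omitted. The function $\sigma$ is meromorphic and $ib$-periodic, and its poles lie in $ib/2+\Lambda$, where $\Lambda=a\mathbb Z+ib\mathbb Z$.*

Suppose that $\sigma$ is real on $\mathbb R$, and fix an irreducible network with $d$ inputs. Restrict its node maps to the curve
$$x(t)=\Big(\frac1{t+1},\dots,\frac1{t+d}\Big),\qquad t>0.\tag{6}$$
Write $f_v=\langle v\rangle\circ x$. For hidden $u$, put $h_u=\theta_u+\sum_v\omega_{uv}f_v$, so that $f_u=\sigma\circ h_u$.

We define connected open sets $\mathbb C=\Omega_0\supset\Omega_1\supset\dots\supset(0,\infty)$ such that each $f_v$ of level at most $k$ extends meromorphically to $\Omega_k$. Given $\Omega_{k-1}$, obtain $\Omega_k$ by removing the poles of the $f_v$ of level less than $k$. The removed set misses $(0,\infty)$ and has no accumulation point in $\Omega_{k-1}$. Hence $\Omega_k$ is open and connected, and it contains a punctured neighborhood of every point of $\Omega_{k-1}$. For $u$ of level $k$, the function $h_u$ is holomorphic on $\Omega_k$ and real on $(0,\infty)$, so $\sigma\circ h_u$ is meromorphic on $\Omega_k$.

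A *combination of level $k$* is a sum $f=\lambda+\sum_v\lambda_vf_v$, with real coefficients, in which $k$ is the largest level of a node with $\lambda_v\neq0$. Inputs may occur in the sum.

**Proposition 2.** *Every combination of level $k\ge 0$ has a pole in $\Omega_k$.*

The proof needs two lemmas, both valid for every $\sigma\in\Sigma_{a,b}$. The first produces many poles, and the second shows that few of them can be cancelled.

**Lemma 3.** *Let $F=\sum_s\alpha_s\sigma(\beta_s\cdot+\gamma_s)$ be a nonconstant finite sum with real parameters. Then the poles of $F$ include an arithmetic progression $w_n=w_0+n\tau$, $n\in\mathbb Z$, with $\tau\neq0$.*

*Proof.* Drop the constant terms, those with $\beta_s=0$, and differentiate (5) termwise. Since $\operatorname{sech}^2$ is even, collecting equal terms gives
$$F'(z)=\sum_{(\beta,t)}d_{\beta,t}\operatorname{sech}^2\big(\pi\beta(z-t)\big),\qquad d_{\beta,t}\neq0.\tag{7}$$
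The sum runs over distinct pairs of the form $\beta=|\beta_s|/b$, $t=(ka-\gamma_s)/\beta_s$, and it is nonempty because $F$ is nonconstant. The term $(\beta,t)$ has its poles at $t+i(\mathbb Z+\frac12)/\beta$.

Only finitely many slopes $\beta$ occur. Choose a term $(\beta,t)$ with the largest slope, and a positive integer $N$ that is a common denominator of all rational ratios $\beta'/\beta$ of slopes. Put
$$w_n=t+i(\tfrac12+nN)/\beta.$$
Suppose $w_n$ is a pole of the term $(\beta',t')$. Then $t'=t$, and $q=\beta'/\beta\in(0,1]$ satisfies $q(\frac12+nN)\in\mathbb Z+\frac12$. So $q$ is rational, $qN$ is an integer, and $q/2\in\mathbb Z+\frac12$. This forces $q=1$. Thus exactly one term of (7) has a pole at $w_n$, and so $F'$ and $F$ have a pole there. ∎

**Lemma 4.** *Let $g$ have a pole at $p$, and let $w_n=w_0+n\tau$ with $w_0,\tau\in\mathbb C$, $\tau\neq0$. There are points $z_n\to p$, defined for all large $n$, with $g(z_n)=w_n$ and the following property. Suppose that $h$ is meromorphic near $p$, that $h/g$ is bounded near $p$, and that $h$ is not of the form $\beta g+\gamma$ with $\beta,\gamma\in\mathbb C$. Then*
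$$E=\{n:\ h(z_n)\text{ is a pole of }\sigma\}$$
*has density zero in $\mathbb N$.*

*Proof.* Let $m$ be the order of the pole, and choose a local coordinate $s$ centered at $p$ in which $g=s^{-m}$. Fix a branch of $\log w$ on the half-plane $\operatorname{Re}(w/\tau)>0$. For large $w$ in this half-plane, let $z(w)$ be the point with coordinate $s=w^{-1/m}$. Then $g(z(w))=w$, and we set $z_n=z(w_n)$.

As $h/g$ is bounded, the Laurent series of $h$ in $s$ gives a convergent expansion
$$\phi(w):=h(z(w))=\sum_{l\le m}e_l\,w^{l/m}.$$
As $h\neq e_mg+e_0$, there is a largest $l\notin\{0,m\}$ with $e_l\ne0$. Differentiating, we find
$$\phi'(w)=e_m+\eta\,w^{-r}(1+o(1)),\qquad \eta=le_l/m\neq0,\quad r=1-l/m>0.$$
Fix an integer $j\geq1$ and integrate along the segment from $w_n$ to $w_{n+j}$. This gives
$$h(z_{n+j})-h(z_n)=j\tau e_m+j\tau\eta\,w_n^{-r}(1+o(1)),\qquad n\to\infty.$$
These differences converge to $j\tau e_m$ and are unequal to it for all large $n$. Since $\Lambda$ has no accumulation point, they lie in $\Lambda$ for only finitely many $n$.

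Any two poles of $\sigma$ differ by an element of $\Lambda$. Hence, for each $j$, the set $E$ contains only finitely many pairs $n,n+j$. So $E$ is finite or its gaps tend to infinity, and in both cases it has density zero. ∎

*Proof of Proposition 2.* A combination of level $0$ is $\lambda+\sum_j\lambda_j/(z+j)$ with some $\lambda_j\neq0$, and so it has a pole.

Let $k\ge1$ and assume the claim for all smaller levels. Then $1$ and the $f_v$ of level less than $k$ are linearly independent over $\mathbb R$. Being real on $(0,\infty)$, they are also independent over $\mathbb C$. By the identity theorem, this holds on every nonempty open subset of $\Omega_{k-1}$.

Let $f=\lambda+\sum_v\lambda_vf_v$ have level $k$, and put $S=\{u\in H:\lambda_u\ne0\}$. All $h_u$, $u\in S$, are meromorphic on $\Omega_{k-1}$. At least one of them is a combination of level $k-1$, and so has a pole $p\in\Omega_{k-1}$. Choose $u^*\in S$ so that $h_{u^*}$ has a pole of the highest order at $p$, and put $g=h_{u^*}-\theta_{u^*}$. Then $h_u/g$ is bounded near $p$ for every $u\in S$.

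Let $U$ be the set of $u\in S$ for which $h_u=\beta_ug+\gamma_u$ near $p$, for some $\beta_u,\gamma_u\in\mathbb C$. It contains $u^*$. For $u\in U$, the linear independence just noted gives $\gamma_u=\theta_u$ and $\omega_{uv}=\beta_u\omega_{u^*v}$ for all $v$. So the $\beta_u$ are real and $U$ is aligned. By (3), the function
$$F=\sum_{u\in U}\lambda_u\,\sigma(\beta_u\cdot+\theta_u)$$
is nonconstant. On $\Omega_k$ we have
$$f=F\circ g+\sum_{u\in S\setminus U}\lambda_u\,\sigma\circ h_u+R,\tag{8}$$
where $R$ collects the constant and input terms and is holomorphic on $\Omega_k$.

Take a progression $w_n$ of poles of $F$ from Lemma 3, and the corresponding points $z_n\to p$ from Lemma 4. For all large $n$, the point $z_n$ lies in $\Omega_k$ and is a pole of $F\circ g$. By Lemma 4, each of the finitely many other terms in (8) is holomorphic at $z_n$ except for a set of $n$ of density zero. Hence $f$ has a pole at some $z_n\in\Omega_k$. ∎

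### B. Proof of Theorem 2

Suppose that $1$ and the hidden maps of an irreducible network satisfy a nontrivial linear relation. Restricting it to (6) gives a combination of some level $k$ that vanishes on $(0,\infty)$, and hence on $\Omega_k$. This contradicts Proposition 2. So condition (c) of Theorem 1 holds, and regular networks with the same map are $\sigma$-isomorphic, both in general and within the layered class. The converse is Lemma 1. ∎

### C. Remarks

*The case of $\tanh$.* Here two terms merge in (7) only if $(\beta_s,\gamma_s)=\pm(\beta_{s'},\gamma_{s'})$, and any term that remains produces a pole. So a symmetry with nonzero slopes contains two such terms, and by minimality it consists of them. A $\tanh$-modification therefore renames one node, and possibly reverses the signs of its bias and its incoming and outgoing weights.

*One curve suffices.* The proof of (c)⇒(a) uses the equality of the two maps only to compare output coefficients. Proposition 2 allows this comparison on the curve (6). Regular networks that agree on this one curve are thus already $\sigma$-isomorphic.

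*Multiple poles occur.* Let $h(z)=\lambda[\tanh(z+1)+\tanh(z-1)]$. For real $y$, we have $h(iy)/i=2\lambda\sin 2y/(\cosh2+\cos2y)$, whose maximum is $\pi/2$ for a suitable $\lambda>0$. Then $\tanh\circ h$ has a multiple pole. This is why Lemma 4 allows $m>1$. The description of the singular set in [5, Sec. V], as the closure of the set of simple poles, overlooks this case.

## V. The alignment conditions

The original proof passes through two conditions on a meromorphic function $\sigma$ with infinitely many poles, all simple. We have not needed them, but the theorems about them also follow from Section IV.

The *simple alignment condition* (SAC) requires that a finite sum $\sum_s\alpha_s\sigma(\beta_s\cdot+\gamma_s)$ with real parameters be constant whenever its pole set is bounded.

The *composite alignment condition* (CAC) concerns nonempty finite sums
$$\sum_{s\in I}\alpha_s\,\sigma\big(\beta_sw+\gamma_s+\epsilon_s(1/w)\big)\tag{9}$$
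with complex parameters and $\beta_s\ne0$. Each $\epsilon_s$ is holomorphic outside a closed countable set not containing $0$, and $\epsilon_s(0)=0$. If (9) has a bounded pole set, the CAC requires a nonempty $I'\subset I$ on which $\epsilon_s/\beta_s$ is independent of $s$ and for which $\sum_{s\in I'}\alpha_s\sigma(\beta_s\cdot+\gamma_s)$ has a bounded pole set.

**Theorem 3** ([5, Thms. 3 and 4]).

- (i) *A meromorphic nonlinearity with infinitely many poles, all simple, that satisfies the SAC and the CAC satisfies the conditions of Theorem 1.*
- (ii) *Every $\sigma\in\Sigma_{a,b}$ satisfies the SAC and the CAC.*

*Proof.* (i) It suffices to repeat the induction of Proposition 2. When forming $\Omega_k$, also remove the critical points outside $(0,\infty)$ of the $h_u$ of level $k$; these functions are nonconstant by induction. Then all poles in $\Omega_k$ of the $f_v$ of level at most $k$ are simple, and $\mathbb C\setminus\Omega_k$ is closed and countable.

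Take $f$, $S$, and $p$ as before. For each $u\in S$ such that $h_u$ has a pole at $p$, write $h_u(p+z)=\beta'_u/z+\gamma'_u+\epsilon_u(z)$. The remaining terms of $f$ are meromorphic at $p$. Suppose that $f$ has no pole in $\Omega_k$. The CAC, with $w=1/z$, then gives a nonempty set $U$ of these nodes on which $(h_u-\gamma_u')/\beta_u'$ is independent of $u$, and for which $F_0=\sum_{u\in U}\lambda_u\sigma(\beta'_u\cdot+\gamma'_u)$ has a bounded pole set.

Pick $u^*\in U$ and put $g=h_{u^*}-\theta_{u^*}$. As before, linear independence shows that $U$ is aligned and that $h_u=\beta_ug+\theta_u$ with $\beta_u$ real. The function $\sum_{u\in U}\lambda_u\sigma(\beta_u\cdot+\theta_u)$ is therefore $F_0$ after an invertible affine change of variable. By the SAC it is constant, contradicting (3).

(ii) The SAC follows from Lemma 3. For the CAC, suppose that (9) has a bounded pole set. Fix $s_0\in I$ and put
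$$g(z)=1/z+\epsilon_{s_0}(z)/\beta_{s_0},\qquad h_s(z)=\beta_s/z+\gamma_s+\epsilon_s(z).$$
Then $h_s$ is an affine function of $g$ exactly when $s$ lies in $I'=\{s:\epsilon_s/\beta_s=\epsilon_{s_0}/\beta_{s_0}\}$. We show that $F=\sum_{s\in I'}\alpha_s\sigma(\beta_s\cdot+\gamma_s)$ has no poles.

Suppose it has one. As in the Appendix of [5], we take differences along periods. Applying the operators $G\mapsto G(\cdot+ib/\beta_s)-G$, $s\in I'$, in succession turns $F$ into zero. Let $G$ be the last function in this chain that has a pole. Then $G(\cdot+\tau)-G$ is entire for some $\tau\neq0$, so the poles of $G$ contain an arithmetic progression.

Since $G$ is a finite combination of translates of $F$, some translate $w_n$ of this progression consists of poles of $F$ for a set of $n\in\mathbb N$ of positive upper density. By Lemma 4, the function $F\circ g+\sum_{s\notin I'}\alpha_s\,\sigma\circ h_s$ has poles accumulating at $0$. So the pole set of (9) is unbounded, a contradiction. ∎

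## Appendix: Proofs of auxiliary results

### A. Proof of Lemma 1

The symmetry has at least two terms, so minimality forces all $\beta_u\neq0$. The nodes of $U=A\cup B\cup C$ therefore have the same nonempty parent set and a common level $\ell$. A hidden node $w$ with $\nu_w\ne0$ has level greater than $\ell$. Its parents include $A$ before the modification and $C$ afterwards, and only its edges from $U$ change. So the graph stays acyclic, no hidden node becomes parentless, and levels and layeredness are preserved.

Nodes of level at most $\ell$ keep their incoming weights and biases, so their maps are unchanged and (2) holds. The replacement (4) changes $\theta_w+\sum_v\omega_{wv}\langle v\rangle$ by
$$\nu_w\Big(\zeta-\sum_{u\in U}\alpha_u\langle u\rangle\Big)=0.$$
By induction on the level, the maps of all surviving nodes are unchanged, and hence so is the map of the network. ∎

### B. Proof of Lemma 2

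For $z$ in a compact set and $|k|$ large, both $\operatorname{sgn}(k)+\tanh(\pi(z-ka)/b)$ and its derivative are holomorphic and uniformly $O(e^{-2\pi a|k|/b})$. Since $c_k=O(e^{\pi a'|k|/b})$ with $a'<a$, the tails of both series are dominated by geometric series. The $k$th term of (5) is meromorphic and $ib$-periodic, with poles only at $ka+ib(\mathbb Z+\frac12)$. The assertions about $\sigma$ follow. ∎
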